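# Continuous Time Constrained Linear Quadratic Regulator – Regularity with the Origin on the Boundary of the Input Set

Claude

*Autonomous unpublished manuscript*

***Abstract*— The infinite horizon linear quadratic regulator for a controllable and observable system, with inputs in a closed convex set $U$, is studied without requiring $0\in\operatorname{int}U$. The set $U$ has interior points, contains $0$, and satisfies an eigenvector condition that is necessary for finite cost near the origin. Open loop and feedback optimality conditions remain valid, and the optimal feedback is locally Hölder continuous, but the value function need not be differentiable. When $U$ is polyhedral near $0$ and the input matrix has full column rank, we give a necessary and sufficient condition for the value function to have a locally Lipschitz gradient for all weights. For single input systems and any given weights, we decide differentiability and find the critical Hölder exponent of the gradient.**

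## I. INTRODUCTION

For the continuous time infinite horizon linear quadratic regulator with an input constraint $u(t)\in U$ ($\mathcal{CLQR}$), Goebel and Subbotin [5], [6] used convex duality to obtain open loop and feedback optimality conditions. They showed that the value function $V$ is differentiable and, in [5, Theorem 3.9], that $\nabla V$ is locally Lipschitz. They assume $0\in\operatorname{int}U$, so that the constraint is inactive after a finite time and $V$ is quadratic near the origin. This excludes nonnegative inputs, as well as set points at which an actuator is at its limit.

Here we replace that assumption by a condition of Brammer's type [2], which is equivalent to finiteness of $V$ near the origin. The optimality conditions persist, and the optimal feedback is locally Hölder continuous. Regularity of $V$, however, now depends on the spectrum of the system matrix.

For sets $U$ that are polyhedral near $0$ and input matrices of full column rank, Theorem 3.5 characterizes the systems for which $\nabla V$ is locally Lipschitz for all weights. Its sufficiency part needs no rank condition and contains the result of [5]. Theorems 3.6 and 3.7 treat fixed weights. For example, consider one nonnegative input. Let $\mu>0$ be the largest real part of an open loop eigenvalue, and let $\lambda$ be the smallest positive pole of a rational function built from the plant and the cost. If $\lambda\le\mu$, then $V$ is not differentiable. If $\lambda>\mu$, then $\nabla V$ is locally Hölder continuous with every exponent below
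$$\frac{\lambda-\mu}{\lambda+\mu},$$
and with none above. For one input and $0\in\operatorname{int}U$, we strengthen the conclusion of [5] to $V\in C^2$.

The closest earlier works with $0$ on the boundary of $U$ are by Heemels, van Eijndhoven and Stoorvogel [8], who treat nonnegative inputs and give an infinite horizon maximum principle, and by Goebel [4], who studies the value function and its conjugate for conical constraints. The description of subgradients by Hamiltonian trajectories goes back to Rockafellar [12]; see also Goebel [3]. Theorems 3.1 and 3.2 adapt these ideas and those of [5] to our assumptions, and serve as tools. Lipschitz stabilizing feedbacks that need not be optimal were constructed by Smirnov [13] and by Krastanov and Veliov [9]. Balancing growth against decay to obtain a Hölder exponent is familiar from discounted problems, where it is applied to $V$ itself; see Bardi and Capuzzo-Dolcetta [1] and Harder and Peitz [7]. We apply it to the adjoint arc.

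To our knowledge, the Hölder estimate in Theorem 3.3 and the regularity results in Theorems 3.4–3.7 are new, apart from the elementary case of a stable plant and the cases covered by [5]. We do not decide whether the critical exponent is itself attained, or whether the exponent $1/3$ found for the feedback is the best one. For several inputs and fixed weights, the critical exponent is determined only under the nondegeneracy conditions of Theorem 3.6.

## II. PRELIMINARIES AND THE DUAL PROBLEM

The problem $\mathcal{CLQR}$ is to minimize
$$J=\int_0^\infty \ell(x,u)\,dt,\qquad \ell(x,u)=\tfrac12x^TC^TQCx+\tfrac12u^TRu, \tag{1}$$
subject to
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in U\subset\mathbb R^k. \tag{2}$$
A process $(x,u)$ is *feasible* if it satisfies (2) and $J<\infty$. The infimum $V(x_0)$ is a convex function of $x_0$. We write $\partial V$ for its subdifferential and $N_U(u)$ for the normal cone to $U$; see [11]. Let $K$ be the closure of $\bigcup_{s>0}sU$, and let $K^\circ=N_U(0)$ be its polar.

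**Assumption 2.1:** (standing assumption)

(i) *The weights satisfy $Q=Q^T\succ0$ and $R=R^T\succ0$.*

(ii) *The system $(A,B,C)$ is controllable and observable.*

(iii) *$U$ is a closed convex set that has interior points and contains $0$.*

(iv) *No real eigenvector $\xi$ of $A^T$ with a nonnegative eigenvalue satisfies $B^T\xi\in K^\circ$.*

If $0\in\operatorname{int}U$, then $K^\circ=\{0\}$ and (iv) follows from (ii). If (iv) fails for some $\xi$, then $\xi^Tx(t)\le\xi^Tx_0$ whenever $\xi^Tx_0<0$. Such states cannot be driven to $0$, so by (4) below $V$ is infinite on an open half-space.

As in [5], put
$$\rho(q)=\sup_{u\in U}\{q^Tu-\tfrac12u^TRu\},\qquad H(x,p)=p^TAx-\tfrac12x^TC^TQCx+\rho(B^Tp).$$
Then $\nabla\rho$ is Lipschitz, and $u=\nabla\rho(q)$ if and only if $q-Ru\in N_U(u)$. The Hamiltonian system is
$$\dot x=Ax+B\nabla\rho(B^Tp),\qquad \dot p=-A^Tp+C^TQCx. \tag{3}$$
An *extremal* is a solution of (3) on $[0,\infty)$ that tends to $(0,0)$. Its control is $u=\nabla\rho(B^Tp)$.

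The dual value $W(p_0)$ is the infimum of $\int_0^\infty\rho(B^Tp)+\frac12w^TQ^{-1}w\,dt$ subject to
$$\dot p=-A^Tp-C^Tw,\qquad p(0)=p_0,\qquad p(t)\to0.$$
In [5] the last condition follows from finiteness of the cost. We impose it because $\rho$ vanishes on $K^\circ$.

In proofs with fixed weights we take $Q=I$ and $R=I$, replacing $C,B,U$ by $Q^{1/2}C$, $BR^{-1/2}$, $R^{1/2}U$. Then $\nabla\rho$ is the projection onto $U$. The letter $c$ denotes positive constants that may change from line to line. By observability, every solution of $\dot x=Ax+Bu$ satisfies
$$|x(t)|^2\le c\int_t^{t+1}|Cx|^2+|u|^2\,ds. \tag{4}$$
In particular, feasible trajectories tend to $0$.

The argument in the next lemma is essentially that of [2].

**Lemma 2.2:** (a real exponent dominates) *Let $q\not\equiv0$ be an exponential polynomial with $q(t)\in K^\circ$ for $t\ge0$, and let $a$ be the largest real part of its exponents. Then $f(d/dt)q=e^{at}\nu$ for some real polynomial $f$ and some nonzero $\nu\in K^\circ$.*

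*Proof.* Write $q(t)=t^de^{at}(\theta(t)+o(1))$, where $\theta\not\equiv0$ is a constant $\nu$ plus finitely many sinusoids. By almost periodicity $\theta$ takes values in $K^\circ$, so its mean $\nu$ lies in $K^\circ$. For $u\in\operatorname{int}K$, the almost periodic function $u^T\theta$ is nonpositive and not identically zero. Hence $u^T\nu<0$. Take for $f(s)$ a suitable multiple of $(s-a)^d\prod_j(s-s_j)^N$, where the $s_j$ are the exponents other than $a$ and $N$ is large. ∎

Let $X_s$ be the stable subspace of $A$. Then $X_s^\perp$ is the spectral subspace of $A^T$ for the closed right half-plane, and
$$\xi\in X_s^\perp,\quad B^Te^{-A^Tt}\xi\in K^\circ\ \text{ for all }t\ge0\quad\Longrightarrow\quad\xi=0. \tag{5}$$
Indeed, if $\xi\neq0$, controllability and Lemma 2.2 give a vector $\xi'=f(-A^T)\xi$ with $B^Te^{-A^Tt}\xi'=e^{at}\nu$ and $a\le0$. Controllability then yields $A^T\xi'=-a\xi'$, contrary to (iv).

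**Lemma 2.3:** (value function) *The set $\operatorname{dom}V$ is open and contains $0$, and each of its points has a unique optimal process. Each sublevel set $\Omega$ of $V$ is compact. There are $c,\gamma>0$, depending on $\Omega$, such that $|\xi|\le c|x|$ for $x\in\Omega$, $\xi\in\partial V(x)$, and optimal trajectories from $\Omega$ satisfy $|x(t)|\le ce^{-\gamma t}|x_0|$.*

*Proof.* Weak compactness in $L^2$ gives existence of optimal processes and lower semicontinuity of $V$. Strict convexity in $u$ gives uniqueness. By (4), $|x|^2\le cV(x)$, so sublevel sets are compact.

Let $D$ consist of the points $z-\int_0^\tau e^{-At}Bu(t)\,dt$, where $z\in X_s$, $\tau\ge0$, and $u$ is bounded with values in $U$. This set is convex. Its points can be steered into $X_s$, so $D\subset\operatorname{dom}V$. If $0\notin\operatorname{int}D$, some $\xi\ne0$ satisfies $\xi^Tx\ge0$ on $D$, and this $\xi$ contradicts (5). Thus $V$ is finite, and hence bounded, near $0$. A feasible trajectory enters $\operatorname{int}D$ in finite time, and the same control brings nearby initial states there. So $\operatorname{dom}V$ is open.

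Scaling a process gives $V(sx)\le s^2V(x)$ for $s\in[0,1]$. Hence $V(x)\le c|x|^2$ near $0$. There, for $0\neq\xi\in\partial V(x)$,
$$|\xi||x|\le V(x+|x|\xi/|\xi|)\le c|x|^2.$$
Both bounds extend to $\Omega$, since $V$ is locally Lipschitz on its domain. Along an optimal trajectory in $\Omega$, (4) now gives $V(x(t))\le c[V(x(t))-V(x(t+1))]$. This implies exponential decay. ∎

## III. MAIN RESULTS

For two trajectories we write $\delta x=x'-x$, $\delta x_0=\delta x(0)$, and so on.

Let $(x,p)$ be an extremal with control $u$, and put $\eta=B^Tp-u\in N_U(u)$. For any feasible $(x',u')$, with any initial state,
$$\ell(x',u')-\ell(x,u)-\tfrac{d}{dt}(p^T\delta x)=\tfrac12|C\delta x|^2+\tfrac12|\delta u|^2-\eta^T\delta u.$$
All three terms on the right are nonnegative. The choice $(x',u')=(0,0)$ shows that $(x,u)$ has finite cost. Integration then gives
$$J'-J+p_0^T\delta x_0=\int_0^\infty\tfrac12|C\delta x|^2+\tfrac12|\delta u|^2-\eta^T\delta u\,dt. \tag{6}$$
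For two extremals, put $\mathcal E=-\delta p_0^T\delta x_0$. Adding the two versions of (6) and using (4), we get
$$\|C\delta x\|_{L^2}^2+\|\delta u\|_{L^2}^2\le\mathcal E\le|\delta p_0||\delta x_0|,\qquad \sup_t|\delta x(t)|^2\le c\,\mathcal E, \tag{7}$$
where $c$ depends only on the data.

**Theorem 3.1:** (open loop optimality) *An extremal starts at $(x_0,p_0)$ if and only if $-p_0\in\partial V(x_0)$. The optimal processes are exactly the states and controls of extremals.*

*Proof.* By (6), an extremal gives an optimal process and satisfies $-p_0\in\partial V(x_0)$.

Conversely, let $-p_0\in\partial V(x_0)$. Such a $p_0$ exists for every $x_0$ in the open set $\operatorname{dom}V$. Let $(x,u)$ be optimal from $x_0$, and solve the second equation of (3) from $p_0$. For each $T$, the pair $(x(T),u)$ minimizes
$$p_0^Tx'(0)+\int_0^T\ell(x',u')\,dt+V(x'(T))$$
over terminal states $x'(T)$ and $U$-valued controls $u'\in L^2(0,T)$. The first two terms form a quadratic function of these variables, whose derivative at $(x(T),u)$ is
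$$p(T)^T\delta x(T)+\int_0^T(u-B^Tp)^T\delta u\,dt.$$
Therefore $B^Tp-u\in N_U(u)$ almost everywhere, and $-p(T)\in\partial V(x(T))$. By Lemma 2.3, $p(T)\to0$. ∎

**Theorem 3.2:** (value function conjugacy) *One has $W(p_0)=\max_x\{-p_0^Tx-V(x)\}$, and $W$ has a globally Lipschitz gradient.*

*Proof.* For primal and dual feasible processes, the sum of the running costs is at least $\frac d{dt}(x^Tp)$. Equality holds along extremals, with $w=-QCx$. The inequality gives $W(p_0)\ge-p_0^Tx-V(x)$ for all $x$. The right side attains its maximum at some $x_0$, and then $-p_0\in\partial V(x_0)$. The extremal from $(x_0,p_0)$ gives equality.

Consequently $-x_0\in\partial W(p_0)$ if and only if $-p_0\in\partial V(x_0)$. By (7), such pairs satisfy $|\delta x_0|\le c|\delta p_0|$. ∎

**Theorem 3.3:** (feedback optimality) *For $x\in\operatorname{dom}V$, the vector $\kappa(x)=\nabla\rho(-B^T\xi)$ is the same for all $\xi\in\partial V(x)$. The map $\kappa$ is locally Hölder continuous with exponent $1/3$. From each point of $\operatorname{dom}V$, the optimal trajectory is the unique forward solution of $\dot x=Ax+B\kappa(x)$.*

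*Proof.* Extremals with the same initial state have the same continuous control, so $\kappa$ is well defined. Extremals from a sublevel set are uniformly bounded. Their controls therefore have a common Lipschitz constant in $t$, and so $|\delta u(t)|^3\le c\|\delta u\|_{L^2}^2$. By (7),
$$\sup_t|\delta u(t)|\le c|\delta x_0|^{1/3}. \tag{8}$$

Tails of extremals are extremals, so optimal trajectories solve the closed loop equation. Now let $x$ be any solution of that equation. For almost every $t$ and every $\xi\in\partial V(x(t))$, we have $\frac d{dt}V(x(t))=\xi^T\dot x(t)$, because $V(x(s))-\xi^Tx(s)$ is least at $s=t$. Since $H$ is constant along extremals, $H(x(t),-\xi)=0$. This says that $\frac d{dt}V(x)=-\ell(x,\kappa(x))$. The solution thus stays in a sublevel set, extends to $[0,\infty)$, and has cost at most $V(x_0)$. It is the optimal trajectory. ∎

We turn to regularity. Let $\mu$ be the largest real part of an eigenvalue of $A$, and let $m$ be the largest size of a Jordan block among eigenvalues with real part $\mu$. We say that $\nabla V$ has *modulus* $\omega$ if $V$ is differentiable on $\operatorname{dom}V$ and, on each compact subset, $|\nabla V(x')-\nabla V(x)|\le c\,\omega(|x'-x|)$ for small $|x'-x|$.

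**Theorem 3.4:** (general estimates)

(a) *If $\mu<0$, then $\nabla V$ exists and is globally Lipschitz.*

(b) *If $\mu=0$, then $\nabla V$ has modulus $r\log^{2m-1}(1/r)$.*

(c) *If $U$ is a polyhedron, then for any $\mu$, $\nabla V$ exists and is locally Lipschitz on $\operatorname{dom}V$ outside finitely many proper subspaces. These subspaces do not depend on $C,Q,R$.*

Call $U$ *polyhedral near $0$* if $K$ is polyhedral and agrees with $U$ in a neighborhood of $0$. This includes all polyhedra and all sets with $0\in\operatorname{int}U$. Call $S\subset\mathbb R^k$ *stabilizing* if $(A,B)$ is stabilizable with inputs restricted to $\operatorname{span}S$.

**Theorem 3.5:** (criterion for Lipschitz continuity) *Let $U$ be polyhedral near $0$. Consider the conditions:*

(L1) *every nonzero face of $K$ is stabilizing;*

(L2) *$K$ contains a line, or $\mu<0$, or $A$ has no negative real eigenvalue.*

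*If both hold, then for all $C,Q,R$ allowed by Assumption 2.1, $\nabla V$ exists and both $\nabla V$ and $\kappa$ are locally Lipschitz on $\operatorname{dom}V$. If either fails and $B$ has full column rank, then for $C=I$ and some $Q,R$ the function $V$ does not have a locally Lipschitz gradient.*

When $0\in\operatorname{int}U$, the only face of $K$ is $\mathbb R^k$, and both conditions hold. Thus Theorems 3.2 and 3.5 contain [5, Theorem 3.9].

For fixed weights, consider (3) with zero control:
$$\dot x=Ax,\qquad\dot p=-A^Tp+C^TQCx. \tag{9}$$
Call $\sigma>0$ an *idle rate* if some solution of (9) tends to $0$ and satisfies
$$B^Tp(t)=e^{-\sigma t}\nu,\qquad 0\ne\nu\in K^\circ. \tag{10}$$
In that case $-\sigma$ is an eigenvalue of $A$. Otherwise the part of the solution with exponent $-\sigma$ would have $x\equiv0$ and would contradict (5). Let $\lambda$ be the smallest idle rate, with $\lambda=\infty$ if there is none.

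**Theorem 3.6:** (critical exponent) *Let $U$ be polyhedral near $0$. Suppose that $K$ contains no line, that* (L1) *holds, and that $\mu\ge0$.*

(a) *If $\lambda=\infty$, then $\nabla V$ exists and is locally Lipschitz.*

(b) *If $\mu<\lambda<\infty$, then $\nabla V$ has modulus $r^\beta$ for all $0<\beta<\alpha:=(\lambda-\mu)/(\lambda+\mu)$.*

*Suppose further that $\lambda<\infty$, and that for $\sigma=\lambda$ one can take $\nu\in\operatorname{int}K^\circ$ in* (10).

(c) *If $0<\mu<\lambda$, then $\nabla V$ has no modulus that is $o(r^\alpha)$. If $\mu=0$, it has no modulus that is $o(r\log^{2m-1}(1/r))$.*

(d) *If $\lambda\le\mu$, then $V$ fails to be differentiable at some point of $\operatorname{dom}V$. If $\lambda<\mu$, then also $\kappa$ is not locally Lipschitz.*

For one input, nothing beyond Assumption 2.1 is needed.

**Theorem 3.7:** (single input) *Let $k=1$. If $0\in\operatorname{int}U$, then $V$ is twice continuously differentiable on $\operatorname{dom}V$. If $0$ is an endpoint of $U$, then $\lambda$ is the smallest positive real pole (or $\infty$, if there is none) of*
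$$\Phi(s)=G(-s)^TQG(s),\qquad G(s)=C(sI-A)^{-1}B,$$
*and the regularity is as follows.*

| Case | Regularity of $\nabla V$ on $\operatorname{dom}V$ |
|---|---|
| $\mu<0$ or $\lambda=\infty$ | locally Lipschitz |
| $\mu=0$, $\lambda<\infty$ | modulus $r\log^{2m-1}(1/r)$, and none of smaller order |
| $0<\mu<\lambda<\infty$ | locally Hölder with every exponent below $\frac{\lambda-\mu}{\lambda+\mu}$, and none above |
| $\lambda\le\mu$ | fails to exist at some point |

In [5, Example 3.7] one has $V''(x)=\max\{1,|x|\}$, so the first assertion cannot be raised to $C^3$.

## IV. PROOFS OF THE REGULARITY RESULTS

### A. Upper bounds

For two extremals, the adjoint equation gives
$$\delta p_0=e^{A^Tt}\delta p(t)-\int_0^te^{A^Ts}C^TC\,\delta x(s)\,ds. \tag{11}$$
Put $g(T)^2=1+\int_0^T\|e^{As}\|^2ds$. Then $\|e^{At}\|\le cg(T)$ for $t\le T$. So (7), (11) and the Cauchy–Schwarz inequality yield
$$|\delta p_0|\le c\,g(T)\Big(\min_{0\le t\le T}|\delta p(t)|+\sqrt{\mathcal E}\Big). \tag{12}$$
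Let $\Pi$ be the spectral projection of $A^T$ with kernel $X_s^\perp$. Applying $\Pi$ to (11) and letting $t\to\infty$ gives
$$|\Pi\,\delta p_0|\le c\sqrt{\mathcal E}. \tag{13}$$
The constants in (12) and (13) depend only on the data.

By (7), a bound $|\delta p_0|\le c\sqrt{\mathcal E}$ implies $|\delta p_0|\le c|\delta x_0|$. By Theorem 3.1, it therefore shows that $\partial V$ is single valued and Lipschitz.

**Lemma 4.1:** (growth against decay) *Let $0\le\mu<\gamma$ and let $\Omega$ be a sublevel set. Suppose that, for all $T\ge0$ and all pairs of extremals from $\Omega$,*
$$\min_{0\le t\le T}|\delta p(t)|\le c\,(e^{-\gamma T}+\sqrt{\mathcal E}). \tag{14}$$
*Then $V$ is differentiable at each point of $\Omega$, and for $x,x'\in\Omega$ with $0<r=|x'-x|\le1/2$,*
$$|\nabla V(x')-\nabla V(x)|\le c\,r^{(\gamma-\mu)/(\gamma+\mu)}\log^{2m-1}(1/r).$$

*Proof.* By (12), (14), the bound $\mathcal E\le r|\delta p_0|$, and Young's inequality,
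$$|\delta p_0|\le c\,g(T)e^{-\gamma T}+c\,g(T)^2r.$$
Also $g(T)^2\le c(1+T)^{2m-1}e^{2\mu T}$. If $r=0$, let $T\to\infty$ to see that the subgradient is unique. Otherwise take $T=\log(1/r)/(\gamma+\mu)$. ∎

For a polyhedron $U$, let $L(u)$ be the subspace parallel to the smallest face containing $u$. Put $S(x_0)=\sum_{t\ge0}L(u(t))$, where $u$ is the continuous optimal control from $x_0$.

**Lemma 4.2:** (regular points) *If $U$ is a polyhedron and $S(x_0)$ is stabilizing, then $\nabla V$ exists and is Lipschitz near $x_0$.*

*Proof.* Choose finitely many times $t_i$ such that the spaces $L_i=L(u(t_i))$ span $S(x_0)$. Let $P_i$ be the orthogonal projection onto $L_i$. At points near $u(t_i)$, the normal cones to $U$ are orthogonal to $L_i$.

By (8), there are bounded intervals $I_i$ of positive length such that every extremal starting near $x_0$ satisfies $P_i(B^Tp-u)=0$ on $I_i$. Two such extremals then satisfy $P_iB^T\delta p=P_i\delta u$ on $I_i$. From (7), (11) and (13), the vector $\xi=\delta p_0$ obeys
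$$|\Pi\xi|+\sum_i\|P_iB^Te^{-A^Tt}\xi\|_{L^2(I_i)}\le c\sqrt{\mathcal E}.$$
The left side is a norm in $\xi$. Indeed, if it vanishes, then $\xi\in X_s^\perp$ and, by analyticity, $B^Te^{-A^Tt}\xi\perp S(x_0)$ for all $t$. Stabilizability forces $\xi=0$. Hence $|\delta p_0|\le c\sqrt{\mathcal E}$. ∎

*Proof of Theorem 3.4.* In (a), $\Pi=I$ and (13) applies. In (b), Lemma 2.3 gives (14) with some $\gamma>0$, and Lemma 4.1 applies.

For (c), the optimal control is Lipschitz in $t$ and tends to $0$. At almost every $t$, both $\dot u(t)$ and $-\dot u(t)$ are tangent to $U$, so $\dot u(t)\in L(u(t))$. Hence $u(t)\in S(x_0)$ for all $t$, and $x_0$ is driven to $0$ by inputs in $S(x_0)$. If a subspace $S$ is not stabilizing, the states that can be driven to $0$ by inputs in $S$ form a proper subspace. There are only finitely many sums of spaces $L(u)$, so Lemma 4.2 completes the proof. ∎

*Proof of Theorem 3.6(a), (b).*

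*Step 1: reduction to the cone.* The projections onto $U$ and $K$ agree near $0$. By Lemma 2.3, for each sublevel set there is a time $T_0$ after which all extremals from that set are extremals of the problem with $K$ in place of $U$. Suppose that this cone problem has a globally Lipschitz gradient. Then
$$|\delta p(T_0)|\le c|\delta x(T_0)|\le c\sqrt{\mathcal E},$$
and (12) shows that the original $\nabla V$ is locally Lipschitz. This step uses only that $U$ is polyhedral near $0$.

Steps 2 and 3 concern the cone problem. Positive multiples of its extremals are extremals. Hence its value function is finite everywhere, and $|p|\le c|x|$ along all extremals.

*Step 2: states with zero control.* Let $X_0$ be the set of initial states of solutions of (9) that tend to $0$ and have $B^Tp\equiv0$. This is an $A$-invariant subspace. Adding such a solution to an extremal gives an extremal with the same control.

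Put $|x|_*=\operatorname{dist}(x,X_0)$. Given two extremals, subtract from both such a solution starting at the point of $X_0$ nearest to $x_0$. The bound $|p|\le c|x|$ then gives
$$|\delta p_0|\le c(|x_0|_*+|\delta x_0|). \tag{15}$$

Let $Z$ be the set of states whose optimal control is identically zero. Let $X_\lambda$ be the spectral subspace of $A$ for $\operatorname{Re}s\le-\lambda$, with $X_\infty=\{0\}$. We claim that
$$Z\subset X_0+X_\lambda. \tag{16}$$
An extremal from a point of $Z$ solves (9) and has $B^Tp(t)\in K^\circ$. If $B^Tp\not\equiv0$, apply the operator $f(d/dt)$ of Lemma 2.2 to this solution. It follows that the largest real part of the exponents of $B^Tp$ is the negative of an idle rate. So all these exponents have real part at most $-\lambda$.

Split the solution into the terms whose exponents have real part at most $-\lambda$, and the rest. The first part starts in $X_\lambda$. The second tends to $0$ and has $B^Tp\equiv0$, so it starts in $X_0$. This proves (16).

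*Step 3: a dichotomy.* Call a state $x_0$ *$\Lambda$-calm* if $|\delta p_0|\le\Lambda|\delta x_0|$ for every extremal from $x_0$ and every other extremal. This property is preserved by positive scaling and by translation along $X_0$. By (15), all points of $X_0$ are $\Lambda$-calm for large $\Lambda$.

If $x_0\notin Z$, its optimal control takes a value in the relative interior of a nonzero face. By (L1), Lemma 4.2 applies at $x_0$. Hence all points of a compact set $\Gamma$ disjoint from $Z$ are $\Lambda$-calm with a common $\Lambda$: compactness handles small $|\delta x_0|$, and (15) handles the rest.

If $\lambda=\infty$, then $Z\subset X_0$, and we may take for $\Gamma$ the unit sphere of $X_0^\perp$. All states are then $\Lambda$-calm, and Step 1 proves (a).

For (b), fix $\gamma\in(\mu,\lambda)$. By (16), there is $\tau>0$ such that
$$|e^{A\tau}z|_*<e^{-\gamma\tau}|z|_*\qquad\text{for all } z\in Z\setminus X_0.$$
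Let $\phi(x)$ be the state at time $\tau$ of the optimal trajectory from $x$. By (7), $\phi$ is continuous. The set
$$\Gamma=\{x\in X_0^\perp:\ |x|=1,\ |\phi(x)|_*\ge e^{-\gamma\tau}\}$$
is therefore compact and disjoint from $Z$. By scaling and translation, there is $\Lambda$ such that every state $x$ is $\Lambda$-calm or satisfies $|\phi(x)|_*\le e^{-\gamma\tau}|x|_*$.

*Step 4: conclusion.* Take two extremals of the original problem from a sublevel set. For $T\ge T_0$, consider the times $t_j=T_0+j\tau\le T$.

If some $x(t_j)$ is $\Lambda$-calm, then $|\delta p(t_j)|\le c\sqrt{\mathcal E}$ by (7). Otherwise $|x(t_j)|_*\le ce^{-\gamma T}$ at the last of these times. Then (15) and (7) give $|\delta p(t_j)|\le c(e^{-\gamma T}+\sqrt{\mathcal E})$.

Thus (14) holds for $T\ge T_0$. For $T<T_0$ it follows from boundedness of $\delta p_0$. Lemma 4.1, with $\gamma$ close to $\lambda$, proves (b). ∎

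### B. Lower bounds

Let $K$ be polyhedral, and let $F$ be a face of $K$ that is not stabilizing. Let $\mathcal R$ be the reachable subspace for inputs in $\operatorname{span}F$, and let $\bar A$ be the map induced by $A$ on $\mathbb R^n/\mathcal R$. Define $\bar\mu\ge0$ and $\bar m$ for $\bar A$ as $\mu$ and $m$ were defined for $A$. A vector $\nu\in K^\circ$ *exposes* $F$ if $F=K\cap\nu^\perp$. Every face of $K$ has such a vector.

**Lemma 4.3:** (loss of regularity) *Suppose that an extremal satisfies $u(t)\in F$ and $B^Tp(t)-Ru(t)=e^{-\sigma t}\nu$, where $\sigma>0$ and $\nu$ exposes $F$.*

(a) *If $\sigma\le\bar\mu$, then $V$ is not differentiable at $x_0$.*

(b) *If $\sigma>\bar\mu$, there is a vector $h$ such that $\Delta=V(x_0+rh)-V(x_0)+rp_0^Th$ satisfies, for small $r>0$,*
$$\Delta\ge c\,r^{2\sigma/(\sigma+\bar\mu)}\ \text{ if }\bar\mu>0,\qquad \Delta\ge c\,r^2\log^{2\bar m-1}(1/r)\ \text{ if }\bar\mu=0.$$

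*In neither case does $V$ have a Lipschitz gradient near $x_0$.*

*Proof.* Put $d(v)=\operatorname{dist}(v,\operatorname{span}F)$. Writing $v$ as a nonnegative combination of finitely many generators of $K$ shows that
$$d(v)\le-c\,\nu^Tv\qquad(v\in K). \tag{17}$$

(a) Choose an eigenvector $\zeta$ of $A^T$ that annihilates $\mathcal R$, has $\operatorname{Re}\zeta\ne0$, and has an eigenvalue $s$ of real part $\bar\mu$. Put $\xi(t)=\operatorname{Re}(e^{-st}\zeta)$. Then $\dot\xi=-A^T\xi$, $\xi(t)\to0$, and $|v^TB^T\xi(t)|\le ce^{-\sigma t}d(v)$. By (17), for small $\varepsilon>0$,
$$e^{-\sigma t}\nu\pm\varepsilon B^T\xi(t)\in K^\circ\cap F^\perp\subset N_U(u(t))\qquad(t\ge0).$$
So both $(x,p\pm\varepsilon\xi)$ are extremals, and $\partial V(x_0)$ is not a singleton.

(b) Choose $h$ whose class $\bar h$ modulo $\mathcal R$ satisfies $|e^{\bar At}\bar h|\ge ct^{\bar m-1}e^{\bar\mu t}$ for large $t$. Let $(x',u')$ be optimal from $x_0+rh$, and let $y$ be the class of $\delta x$. Then $\dot y=\bar Ay+f$, where $|f|\le c\,d(u')$. Since $\nu^Tu=0$, relations (6), (4) and (17) give $\Delta>0$ and
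$$\|y\|_{L^2}^2\le c\Delta,\qquad\int_0^\infty e^{-\sigma t}|f(t)|\,dt\le c\Delta.$$
As $\|e^{\bar At}\|\le ce^{\sigma t}$, variation of constants yields $|y(t)-re^{\bar At}\bar h|\le ce^{\sigma t}\Delta$.

By continuity of $V$, $\Delta\to0$ as $r\to0$. Define $T$ by $e^{2\sigma T}=1/\Delta$. Then
$$r^2\int_0^T|e^{\bar At}\bar h|^2dt\le c\Delta+ce^{2\sigma T}\Delta^2\le c\Delta.$$
If $\bar\mu>0$, the integral is at least $c\Delta^{-\bar\mu/\sigma}$, which gives the first bound. If $\bar\mu=0$, it is at least $c\log^{2\bar m-1}(1/\Delta)$. This gives the second bound when $\Delta\le r$, and that bound is immediate when $\Delta>r$. ∎

*Proof of Theorem 3.6(c), (d).* The solution in (10) is an extremal with zero control, and $\nu\in\operatorname{int}K^\circ$ exposes $F=\{0\}$. Apply Lemma 4.3 with $\sigma=\lambda$ and $\bar A=A$. Since
$$\Delta=\int_0^r\big(\nabla V(x_0+sh)-\nabla V(x_0)\big)^Th\,ds$$
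and $2\lambda/(\lambda+\mu)=1+\alpha$, part (b) of the lemma gives (c). Part (a) gives the first assertion of (d).

Now let $\lambda<\mu$, and suppose that $\kappa$ is locally Lipschitz. Extend the extremals $(x,p)$ and $(x,p\pm\varepsilon\xi)$ to solutions of (3) on $\mathbb R$. Their states solve the closed loop equation and agree at $t=0$, so their states and controls agree on $\mathbb R$.

The extension of $(x,p)$ has zero control, because the solution of (9) satisfies (10) for all real $t$. Hence all three extensions solve (9), and
$$e^{-\lambda t}\nu\pm\varepsilon B^T\xi(t)\in K^\circ\qquad(t\in\mathbb R).$$
Multiply by $e^{\mu t}$ and let $t\to-\infty$. Since $e^{\mu t}\xi(t)$ is periodic, we get $\pm B^T\xi(t)\in K^\circ$ for all $t$. As $K$ has interior points, $B^T\xi\equiv0$. This contradicts controllability. ∎

*Proof of Theorem 3.5.* Assume (L1) and (L2). If $\mu<0$, use Theorem 3.4(a). If $K$ contains a line, then $K\cap(-K)$ is a nonzero face contained in every face. Lemma 4.2 then applies to the cone problem at the origin. By homogeneity that problem has a globally Lipschitz gradient, and Step 1 above applies. In the remaining case there are no idle rates, and Theorem 3.6(a) applies. The assertion on $\kappa$ follows because $\nabla\rho$ is Lipschitz.

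For the converse, note that if $a^Tb>0$, the positive definite matrix
$$I-\frac{aa^T}{|a|^2}+\frac{bb^T}{a^Tb}$$
maps $a$ to $b$. We take $C=I$ and construct an extremal $e^{-\sigma t}(v,p_0)$ to which Lemma 4.3 applies.

Suppose that a nonzero face $F$ is not stabilizing. Let $\nu$ expose $F$, and take $0\ne u_0\in F\cap U$. Put $Q=I$ and
$$v=-(A+\sigma I)^{-1}Bu_0,\qquad p_0=(A^T-\sigma I)^{-1}v.$$
For large $\sigma$,
$$u_0^T(B^Tp_0-\nu)=\sigma^{-2}\big(|Bu_0|^2+o(1)\big)>0.$$
So we can choose $R\succ0$ with $Ru_0=B^Tp_0-\nu$. This gives the required extremal, with control $e^{-\sigma t}u_0$.

Suppose instead that (L2) fails. Then $F=\{0\}$ is a face that is not stabilizing, and $Av=-\sigma v$ for some $v\ne0$ and $\sigma>0$. Since $B^T$ is onto, we can choose $p_0$ with $B^Tp_0\in\operatorname{int}K^\circ$ and $v^Tp_0\ne0$. Choose the sign of $v$ so that $v^Tp_0<0$. Then
$$v^T(A^T-\sigma I)p_0=-2\sigma v^Tp_0>0,$$
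so some $Q\succ0$ satisfies $Qv=(A^T-\sigma I)p_0$. With $R=I$, this gives the required extremal, with zero control. ∎

### C. Single input systems

*Proof of Theorem 3.7.* Put $z=(x,p)$, $b=(B,0)$ and $h=(0,B)$, and write (9) as $\dot z=Mz$. Then (3) reads $\dot z=Mz+b\nabla\rho(h^Tz)$.

Suppose first that $0$ is an endpoint of $U$. Then $K$ and $K^\circ$ are half-lines, (L1) holds, and every nonzero $\nu\in K^\circ$ is interior. The table follows from Theorems 3.4 and 3.6.

To identify $\lambda$, note that $h^T(sI-M)^{-1}b=-\Phi(s)$ and that $\Phi$ is even. Assumption 2.1(iv) now says that $A$ has no nonnegative real eigenvalue. Let $(\xi,\zeta)$ be a left eigenvector of $M$ for an eigenvalue $-\sigma<0$. Then $A\zeta=\sigma\zeta$, so $\zeta=0$. Thus $\xi$ is a left eigenvector of $A$, and $\xi^TB\ne0$.

By the Hautus test, the generalized eigenspace of $M$ for $-\sigma$ is reachable from $b$. So $-\sigma$ is a pole of $\Phi$ exactly when $h^Te^{Mt}$ does not vanish identically on that eigenspace. After applying a power of $M+\sigma I$ and choosing a sign, this is equivalent to $\sigma$ being an idle rate.

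Suppose now that $0\in\operatorname{int}U$. The unconstrained Hamiltonian matrix $M_1=M+bh^T$ is invertible [10]. Let $\beta\ne0$ be an endpoint of $U$, and suppose that a solution of (3) has $h^Tz=\beta$ on a set of positive measure. On that set $\dot z=M_1z$. The derivative of a $C^1$ function vanishes almost everywhere on a level set. By induction, $h^TM_1^jz=0$ almost everywhere on that set, for all $j\ge1$. The Cayley–Hamilton theorem gives $\beta=0$, a contradiction. Hence, along any solution, $\nabla\rho$ is affine near $h^Tz(t)$ for almost every $t$.

The difference of two solutions solves a linear equation with matrix $M+\theta(t)bh^T$. Here $\theta(t)\in[0,1]$ is a difference quotient of $\nabla\rho$, taken as a one-sided slope where the arguments coincide. As both initial points tend to $z(0)$, $\theta(t)$ converges almost everywhere to the slope at $h^Tz(t)$. The transition matrices converge, by dominated convergence and Gronwall's inequality. So each flow map $\Psi_t$ of (3) is strictly differentiable at every point, that is, $C^1$.

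Let $\frac12x^TPx$ be the unconstrained value function. For small $y$, the point $(y,-Py)$ starts an extremal. Fix $x_0\in\operatorname{dom}V$, and take $T$ so large that the optimal state $x(T)$ is small. For $y$ near $x(T)$, write
$$\Psi_{-T}(y,-Py)=(\psi_1(y),\psi_2(y)).$$
Then $\psi_1(x(T))=x_0$ and $\psi_2=-\nabla V\circ\psi_1$. Theorem 3.5 and (7) give $|y'-y|\le c|\psi_1(y')-\psi_1(y)|$, so the derivative of $\psi_1$ is invertible. Thus $\nabla V=-\psi_2\circ\psi_1^{-1}$ is $C^1$ near $x_0$. ∎

## V. EXAMPLES

### A. An oscillator and a stable mode

Let $C=Q=I$, $R=1$, $U=[0,1]$, $\mu\ge0$, and
$$A=\begin{bmatrix}-1&0&0\\0&\mu&1\\0&-1&\mu\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\1\end{bmatrix}.$$
Assumption 2.1 holds. With $e_1=(1,0,0)$, the pair $x=e^{-t}e_1$, $p=-\frac12e^{-t}e_1$ is an extremal with zero control, and $\lambda=1$.

For $\mu=0$, the best modulus of $\nabla V$ is $r\log(1/r)$. For $0<\mu<1$, the critical exponent is $(1-\mu)/(1+\mu)$, so every value in $(0,1)$ occurs. For $\mu=1$, the extremals from $e_1$ are obtained by adding to $p$ a decaying rotation in the last two coordinates, subject to $B^Tp\le0$. Theorem 3.1 gives
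$$\partial V(e_1)=\{(\tfrac12,\xi_2,\xi_3):\ \xi_2^2+\xi_3^2\le\tfrac14\}.$$
For $\mu>1$, the optimal feedback is not locally Lipschitz.

If the first state is removed, Theorem 3.5 gives a locally Lipschitz gradient for every $\mu$. If instead $U$ is enlarged to $[-\varepsilon,1]$ with any $\varepsilon>0$, Theorem 3.7 gives $V\in C^2$.

### B. Two nonnegative inputs

Take identity weights, $C=I$, $U=[0,\infty)^2$, $\mu\ge0$, and
$$\dot x_1=-x_1+u_1+u_2,\qquad\dot x_2=\mu x_2+u_1-u_2.$$
Assumption 2.1 holds. Each input alone makes the unconstrained system controllable, so (L1) holds as well. The extremal $x=(e^{-t},0)$, $p=(-\frac12e^{-t},0)$ gives $\lambda=1$, with $\nu=-\frac12(1,1)\in\operatorname{int}K^\circ$. By Theorems 3.4 and 3.6, the logarithmic modulus, the critical exponent $(1-\mu)/(1+\mu)$, and the loss of differentiability for $\mu\ge1$ all occur already in the plane.
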